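# Pairing the Noise: Short Proofs for the Split, Count, and Share Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the privacy and accuracy guarantees for the Split, Count, and Share protocol of Purcell, Li, and Ng. The privacy proof pairs each value of the binomial noise with its mirror image, which removes the need for any remainder estimates. It recovers the original noise formula, with the same constants, for every $\epsilon>0$ when the splitting functions are random and public. For arbitrary fixed splitting functions it does so when $\epsilon\le1$ or when there are at most $81\log(10/\delta)$ rounds. We show that the formula is false for fixed splitting functions if no restriction is imposed, and we give a simpler formula that is always valid. For random splitting functions, we obtain the original tail bound and the asymptotic normality of the estimate from one further elementary lemma.

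## 1 INTRODUCTION

Suppose that two organizations want to know roughly how many customers they share. In the protocol of Purcell et al. [2023], each organization splits its customer list in two with a common hash function and counts one half. This is repeated for $r$ rounds. One party adds binomial noise to its counts and sends them to the other, who estimates the overlap from the covariance of the two sequences.

The protocol is elementary, but its published analysis is less so. The privacy theorem (their Theorem 2) is deduced from a general theorem of Agarwal et al. [2018], which contains all of the difficulty. The tail bound (their Theorems 6 and 14) combines Bernstein's inequality, Khintchine's inequality, the Legendre duplication formula, and an induction.

In this paper we prove both results from the inequality $\cosh y\le e^{y^2/2}$. The main idea concerns privacy. If $T$ is the centered noise in one round, then the privacy loss in that round is $g(1+T)$ for an odd function $g$. Averaging over $T$ and $-T$ controls the drift and the fluctuation of the loss together, and all we need to know about $g$ is a bound on its derivative.

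The original privacy statement needs one correction. Read as a claim about every fixed counting query and every $\epsilon$, it is false (Proposition 4). It does hold for every $\epsilon$ in the protocol's own model of random splitting. It also holds for every fixed query when $\epsilon\le 1$ or $r\le81\log(10/\delta)$. We prove all three cases in Theorem 2.

## 2 RELATED WORK

### 2.1 BINOMIAL NOISE

Dwork et al. [2006] introduced the binomial mechanism in one dimension. Ghazi et al. [2021] gave a short analysis in higher dimensions that adds up the losses of the individual coordinates. For the present query, that gives an $\epsilon$ proportional to $r$ rather than $\sqrt r$.

The closest work is Agarwal et al. [2018], whose leading term matches that of the Gaussian mechanism. They restrict the noise to a central window, linearize the privacy loss there, and control the remainder with the Bernstein and Efron–Stein inequalities. We borrow the central window, and our pairing step replaces the linearization and the remainder estimates. Their theorem also treats biased coins and general integer queries, which we do not consider.

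Koskela et al. [2021] compute tight privacy parameters numerically, and Jin et al. [2023] find the exact trade-off function in one dimension. Neither result is a closed formula for $r$ rounds. Bounding the exponential moments of a privacy loss is the method of concentrated differential privacy [Dwork and Rothblum, 2016; Bun and Steinke, 2016]. Symmetrization is also classical; our contribution is its application to this particular loss.

### 2.2 RANDOM SIGN PROJECTIONS

The protocol's estimate is an inner product of two random sign projections. Achlioptas [2003] analyzed the norms of such projections, and Kabán [2015] analyzed their inner products. Our accuracy proof combines two known devices. One is the linearization of a square by an auxiliary Gaussian [Indyk and Naor, 2007]. The other is the use of $e^y-1-y$ from the standard proof of Bernstein's inequality [Boucheron et al., 2013].

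## 3 SPLIT, COUNT, AND SHARE

### 3.1 DESCRIPTION

Alice holds a nonempty finite set $A$ and Bob holds a finite set $B$. They agree on Boolean *splitting functions* $\mathcal E_1,\dots,\mathcal E_r$ and on a positive integer $n$. For $1\le i\le r$ they compute

$$V_i=\sum_{z\in A}\mathcal E_i(z),\qquad W_i=\sum_{z\in B}\mathcal E_i(z)+N_i,$$

where the $N_i$ are independent $\mathrm{Binomial}(n,1/2)$ variables. Bob releases $\mathcal M(B)=(W_1,\dots,W_r)$, and Alice computes

$$\widehat{|A\cap B|}=\frac4r\sum_{i=1}^r\left(V_i-\frac{|A|}2\right)\left(W_i-\frac{|B|+n}2\right).$$

We call the splitting functions *random* if all of the values $\mathcal E_i(z)$ are independent fair bits, independent of the inputs and the noise. This is the idealization of a hash function used by Purcell et al. [2023].

### 3.2 ADDITIONAL NOTATION

A *sign* is a uniform random element of $\{-1,1\}$. If $T$ is a sum of $m$ independent signs, then $\cosh y\le e^{y^2/2}$ and Markov's inequality give

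$$\mathbf E[e^{sT}]\le e^{ms^2/2}\quad(s\in\mathbb R),\qquad \mathbf P\{T\ge a\}\le e^{-a^2/(2m)}\quad(a\ge0).\tag{1}$$

Privacy is vacuous for $\delta\ge1$, so we assume that $0<\delta<1$ and $\epsilon>0$. Let

$$L=\log\frac{1.25}{\delta},\qquad K=\log\frac{10}{\delta},\qquad \Lambda=\log\frac{10r}{\delta},$$

$$\phi=\sqrt{8rL},\qquad \psi=\frac{4r/3+10\sqrt{rK}}{1-\delta/10}+\frac83\left(L+K\log\frac{20r}\delta\right).$$

Purcell et al. [2023] require that

$$n\ge\max\left\{\left(\frac{\phi+\sqrt{\phi^2+4\psi\epsilon}}{2\epsilon}\right)^2,\ 92\Lambda,\ 8\right\}.$$

By the quadratic formula, this is equivalent to

$$n\epsilon\ge\phi\sqrt n+\psi\qquad\text{and}\qquad n\ge92\Lambda.\tag{2}$$

The only property of $\psi$ needed to prove privacy is

$$\psi\ge\tfrac43r+10\sqrt{rK}+\tfrac83K\Lambda.\tag{3}$$

### 3.3 SECURITY

Two sets are *neighbors* if one is obtained from the other by adding, removing, or replacing one element. Their unperturbed counts differ by at most one in each round. The following lemma contains the whole analysis of the noise.

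**Lemma 1.** *Fix the splitting functions, and let $B,B'$ be neighbors whose unperturbed counts differ in $D$ rounds. Suppose that $x>0$ and*

$$(n-4\Lambda)\,\epsilon\ \ge\ 2D+\sqrt{8rnx}.$$

*Then, for every set $S$ of outputs,*

$$\mathbf P\{\mathcal M(B)\in S\}\le e^\epsilon\,\mathbf P\{\mathcal M(B')\in S\}+e^{-x}+\delta/50.$$

*Proof.* Let $d_i\in\{-1,0,1\}$ be the count of $B$ minus the count of $B'$ in round $i$. When $d_i\neq0$, the variable $T_i=d_i(2N_i-n)$ is a sum of $n$ independent signs, and

$$\binom n{N_i}\Big/\binom n{N_i+d_i}=\frac{n+2+T_i}{n-T_i}.$$

So the privacy loss (see Appendix A) is

$$\ell=\sum_{i:\,d_i\ne0}g(1+T_i),\qquad\text{where}\quad g(u)=\log\frac{n+1+u}{n+1-u}.$$

It suffices to show that $\mathbf P\{\ell>\epsilon\}\le e^{-x}+\delta/50$. Call $T$ *central* if $T^2\le4\Lambda n$. By (1), the probability that some $T_i$ is not central is at most $2re^{-2\Lambda}\le\delta/50$.

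Let $T$ be central and let $|u|\le1+|T|$. The Cauchy–Schwarz inequality gives $u^2\le(n+1)(1+T^2/n)\le(n+1)(1+4\Lambda)$. The hypothesis forces $n>4\Lambda$, so

$$0<g'(u)=\frac{2}{n+1-u^2/(n+1)}\le c:=\frac2{n-4\Lambda}.$$

Because $g$ is odd, we can write $g(1\pm T)=\alpha\pm\beta$, where

$$\alpha=\frac{g(T+1)-g(T-1)}2\le c,\qquad|\beta|=\frac{|g(1+T)-g(1-T)|}2\le c|T|.$$

Now pair $T$ with $-T$, which is equally likely and also central. For $\lambda>0$, (1) gives

$$\mathbf E\left[e^{\lambda g(1+T_i)}\mathbf 1_{T_i\text{ central}}\right]\le e^{\lambda c}\,\mathbf E[\cosh(\lambda cT_i)]\le e^{\lambda c+n\lambda^2c^2/2}.$$

The rounds are independent, $D\le r$, and by hypothesis $\epsilon-cD\ge c\sqrt{2rnx}$. Markov's inequality therefore gives

$$\mathbf P\{\ell>\epsilon\text{ and every }T_i\text{ is central}\}\le\exp\left(-\lambda c\sqrt{2rnx}+rn\lambda^2c^2/2\right).$$

The choice $\lambda c=\sqrt{2x/(rn)}$ makes the right side $e^{-x}$. □

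It remains only to compare the hypothesis of Lemma 1 with the original formula.

**Theorem 2.** *Suppose that (2) holds. Then $\mathcal M$ is $(\epsilon,\delta)$-differentially private in each of the following cases.*

*(a) The splitting functions are random and are published with the counts.*

*(b) The splitting functions are arbitrary and fixed, and $r\le81\log(10/\delta)$.*

*(c) The splitting functions are arbitrary and fixed, and $\epsilon\le1$.*

*Proof.* For (a) and (b), use $n\ge92\Lambda$ and $L\le K$ to get

$$\frac{4\Lambda}n\le\frac1{23},\qquad \frac{4\Lambda\phi}{\sqrt n}\le\sqrt{2rK\Lambda}\le\frac r4+2K\Lambda.$$

By (3), $\frac{22}{23}\psi\ge\frac54r+9\sqrt{rK}+2K\Lambda$. Multiplying the first inequality in (2) by $1-4\Lambda/n$ therefore gives

$$(n-4\Lambda)\epsilon\ \ge\ \phi\sqrt n-\frac{4\Lambda\phi}{\sqrt n}+\frac{22}{23}\psi\ \ge\ \phi\sqrt n+r+9\sqrt{rK}.$$

So Lemma 1 applies with $x=L$, and additive error $0.82\,\delta$, whenever $2D-r\le9\sqrt{rK}$. In case (b) this always holds. In case (a), $2D-r$ is a sum of $r$ independent signs, so by (1) it fails with probability at most $e^{-81K/2}\le\delta/10$. Conditioning on the splitting functions and averaging gives a total additive error of at most $0.92\,\delta$.

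For (c), take $x=L-1/6>0$. Since $\epsilon\le1$, (2) implies that $\sqrt n\ge\phi$. Hence

$$\sqrt{8rnx}\le\phi\sqrt n\left(1-\frac1{12L}\right)\le\phi\sqrt n-\frac{\phi^2}{12L}=\phi\sqrt n-\frac{2r}3.$$

Also $4\Lambda\epsilon\le\frac83K\Lambda$, because $K>3/2$. So (2) and (3) give

$$(n-4\Lambda)\epsilon\ge\phi\sqrt n+\tfrac43r\ge2r+\sqrt{8rnx}.$$

Lemma 1 applies, with additive error $(0.8e^{1/6}+0.02)\,\delta<\delta$. □

Lemma 1 also supplies a simpler formula that needs no case distinction.

**Corollary 3.** *For arbitrary fixed splitting functions and every $\epsilon>0$, the mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private whenever*

$$\left(n-4\log\frac{10r}{\delta}\right)\epsilon\ \ge\ 2r+\sqrt{8rn\log\frac{1.25}{\delta}}.$$

*Proof.* Take $x=L$ in Lemma 1. □

Corollary 3 has the term $2r$ where $\psi$ has roughly $4r/3$. The next result shows that this difference matters when $\epsilon$ is large.

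**Proposition 4.** *For every $\delta\in(0,1)$ there are fixed splitting functions and parameters $r,n,\epsilon$ that satisfy (2), but for which $\mathcal M$ is not $(\epsilon,\delta)$-differentially private.*

*Proof.* Take $r=n^2$ and $\epsilon=3n/2$. Then $\phi\sqrt n+\psi\le\frac{40}{27}n^2+O(n^{3/2})$, and $\frac{40}{27}<\frac32$, so (2) holds for large $n$.

Let $\mathcal E_i(z)=1$ for all $i$, and let $S$ be the event that $\sum_i(2W_i-n)\ge1.8r$. This sum is $2r+T$ on input $\{z\}$ and $T$ on input $\emptyset$, where $T$ is a sum of $nr$ independent signs. By (1),

$$\mathbf P\{\mathcal M(\{z\})\in S\}\ge1-e^{-0.02n},\qquad e^\epsilon\,\mathbf P\{\mathcal M(\emptyset)\in S\}\le e^{1.5n-1.62n}.$$

The first bound tends to one and the second tends to zero. □

This query has sensitivities $\Delta_1=r$, $\Delta_2=\sqrt r$, and $\Delta_\infty=1$, which are the values used by Purcell et al. [2023]. So their Theorem 2 requires a restriction when it is read for a fixed query, and so does Theorem 1 of Agarwal et al. [2018], from which it is derived. The classical calibration of the Gaussian mechanism has a similar limitation for large $\epsilon$ [Balle and Wang, 2018].

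### 3.4 UTILITY

In this section the splitting functions are random. Let $k=|A\cap B|$ and $m=|A|(|B|+n)$, and define

$$\tilde V_i=\frac{2V_i-|A|}{\sqrt{|A|}},\qquad\tilde W_i=\frac{2W_i-|B|-n}{\sqrt{|B|+n}},\qquad\hat\rho=\frac1r\sum_{i=1}^r\tilde V_i\tilde W_i.$$

The two numerators are sums of independent signs, and they have exactly $k$ signs in common. A product of signs has mean one if each sign occurs an even number of times, and mean zero otherwise. Counting such products gives $\mathbf E[\tilde V_i\tilde W_i]=k/\sqrt m$ and $\mathbf E[\tilde V_i^2\tilde W_i^2]=1+2k(k-1)/m$. So $\tilde V_i\tilde W_i$ has mean and variance

$$\rho=\frac k{\sqrt m},\qquad\nu=1+\frac{k^2-2k}m.$$

Alice's error is exactly $\sqrt m\,(\hat\rho-\rho)$. By (1), Lemma 8 in Appendix B applies to $\tilde V_i$ and $\tilde W_i$. Writing $Q_i=\tilde V_i\tilde W_i-\rho$, it gives

$$\mathbf E\left[e^{\pm\lambda Q_i}\right]\le\exp\left(\frac{3\lambda^2}{2(1-2\lambda)}\right)\qquad(0\le\lambda<1/2).\tag{4}$$

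Both accuracy theorems follow from (4). They are Theorems 4 and 6 of Purcell et al. [2023].

**Theorem 5.** *Let $n\ge2$ depend on $r$ in any way, and let $\Phi$ be the standard normal distribution function. For all $t\ge0$,*

$$\lim_{r\to\infty}\mathbf P\left\{|\hat\rho-\rho|\ge t\sqrt{\nu/r}\right\}=2\Phi(-t).$$

*Proof.* We have $\nu\ge1-1/m\ge1/2$. Taking $\lambda=1/4$ in (4) bounds $\mathbf E|Q_i|^3$ by an absolute constant. So, for fixed $s$, the characteristic function of $(\hat\rho-\rho)\sqrt{r/\nu}$ at $s$ is

$$\left(1-\frac{s^2}{2r}+O(r^{-3/2})\right)^r\longrightarrow e^{-s^2/2}.$$

Lévy's continuity theorem completes the proof. □

**Theorem 6.** *For all $r$, $n$, and $t\ge0$,*

$$\mathbf P\{|\hat\rho-\rho|\ge t\}\le2\exp\left(\frac{-rt^2}{6+4t}\right).$$

*Proof.* By independence, (4), and Markov's inequality, each tail has probability at most

$$\exp\left(-r\lambda t+\frac{3r\lambda^2}{2(1-2\lambda)}\right).$$

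Take $\lambda=t/(3+2t)$. □

This proof does not use the joint law of $\tilde V_i$ and $\tilde W_i$ within a round. It therefore also proves Theorem 14 of Purcell et al. [2023], in which the two binomial variables may be coupled arbitrarily.

## 4 DISCUSSION

Purcell et al. [2023] suggest the defaults $r=512$ and $\delta=2^{-128}$. For these values $81\log(10/\delta)>7000$, so Theorem 2(b) applies. Their noise formula is then valid for every $\epsilon$ and every choice of hash function, and Proposition 4 does not affect their recommendations.

The proof also explains the shape of the formula. The term $\phi\sqrt n$ comes from the odd part of the privacy loss and the term $2D$ from the even part. The correction $4\Lambda$ is the cost of the central window. Random splitting makes $D$ close to $r/2$, which is why a coefficient of $4/3$ on $r$ is enough in that model.

As in the original analysis, privacy concerns Bob's vector of counts. Alice also needs $|B|$ to form her estimate. If Bob discloses it, then the relevant neighbors are those obtained by replacing an element, and our proofs cover them.

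## 5 FUTURE WORK

For fixed splitting functions with $\epsilon>1$ and $r>81\log(10/\delta)$, we have not determined exactly where (2) stops being sufficient. Corollary 3 can be used throughout that range. It would also be useful to find an equally short argument for biased coins, where the noise has no mirror symmetry.

## A DIFFERENTIAL PRIVACY

**Definition 7.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $B,B'$ and all sets $S$ of outputs,

$$\mathbf P\{\mathcal M(B)\in S\}\le e^\epsilon\,\mathbf P\{\mathcal M(B')\in S\}+\delta.$$

Let $p$ and $p'$ be the probability mass functions of $\mathcal M(B)$ and $\mathcal M(B')$. The *privacy loss* is $\ell=\log\bigl(p(w)/p'(w)\bigr)$, where $w$ is drawn from $p$. It equals $+\infty$ when $p'(w)=0$. Splitting $S$ according to whether $p(w)\le e^\epsilon p'(w)$ gives the standard bound

$$p(S)\le e^\epsilon p'(S)+\mathbf P\{\ell>\epsilon\}.$$

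## B CONCENTRATION INEQUALITIES

**Lemma 8.** *Let $U$ and $V$ be random variables, not necessarily independent. Suppose that $\mathbf E[U^2]=\mathbf E[V^2]=1$, and that $\mathbf E[e^{sU}]$ and $\mathbf E[e^{sV}]$ are at most $e^{s^2/2}$ for all real $s$. Then, for $0\le\lambda<1/2$,*

$$\mathbf E\left[e^{\pm\lambda(UV-\mathbf E[UV])}\right]\le\exp\left(\frac{3\lambda^2}{2(1-2\lambda)}\right).$$

*Proof.* If $Z$ is an independent standard normal variable, then

$$\mathbf E\left[e^{\lambda U^2}\right]=\mathbf E\left[e^{\sqrt{2\lambda}\,ZU}\right]\le\mathbf E\left[e^{\lambda Z^2}\right]=(1-2\lambda)^{-1/2},$$

and the same holds for $V$. Let $h(y)=e^y-1-y=\sum_{j\ge2}y^j/j!$. Since $|UV|^j\le(U^{2j}+V^{2j})/2$,

$$\mathbf E[h(\pm\lambda UV)]\le\frac{\mathbf E[h(\lambda U^2)]+\mathbf E[h(\lambda V^2)]}2\le(1-2\lambda)^{-1/2}-1-\lambda\le\frac{3\lambda^2}{2(1-2\lambda)}.$$

The last step holds because, in the binomial series $(1-2\lambda)^{-1/2}=1+\lambda+\frac32\lambda^2+\cdots$, consecutive coefficients have ratio $(2j+1)/(j+1)<2$. Finally, $1+y\le e^y$ gives

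$$\mathbf E\left[e^{\pm\lambda UV}\right]=1\pm\lambda\mathbf E[UV]+\mathbf E[h(\pm\lambda UV)]\le\exp\left(\pm\lambda\mathbf E[UV]+\frac{3\lambda^2}{2(1-2\lambda)}\right).\qquad\square$$
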